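# A method with averaging that reaches limiting Kuhn–Tucker points of Lipschitz stochastic programming problems

Claude

*Autonomous unpublished manuscript*

A stochastic approximation algorithm is defined for problems whose objective and constraint functions are only Lipschitz continuous and are all observed through independent, unbiased samples with bounded errors. It draws one sample per iteration, keeps the multipliers in a prescribed box, and averages gradient estimates of the Lagrangian by a filter excited with Gaussian noise. For suitable polynomially decreasing gains, with probability one, the values of the associated penalty function converge (possibly to $-\infty$) and every feasible accumulation point satisfies the multiplier rule with the limiting (Mordukhovich) subdifferential. No chain rule, subdifferential regularity or Sard-type condition is assumed. If the functions are semialgebraic and the ratio of the gains decreases slowly enough, all accumulation points of almost every bounded path are local minimizers of the penalty function.

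## 1. Introduction

Let $F$, $g_i$ and $h_i$ be Lipschitz continuous functions on $R^n$. We study the problem

$$
\begin{aligned}
&\text{minimize } F(x)\\
&\text{subject to } g_i(x)\le 0,\ i=1,\dots,m_g,\qquad h_i(x)=0,\ i=1,\dots,m_h .
\end{aligned}\tag{1.1}
$$

Any of these functions may be an expectation, accessible only by sampling.

Ruszczyński [17] treated smooth problems with exactly known constraints by passing gradient estimates through a recursive filter. His theorem requires, among other things, a Sard-type condition: the values of $F$ at Kuhn–Tucker points must not fill an interval. The standard nonsmooth theory [6, 18, 19] retains this condition and adds a chain rule along paths. Without such hypotheses subgradient dynamics can behave pathologically [4, 16].

The conclusion of that theory, stationarity in the sense of Clarke, is also weak. Consider minimizing $x_1$ subject to $x_2-|x_1|=0$. The Clarke subdifferential of the penalty function $x_1+\kappa\,|x_2-|x_1||$ at the origin is $(1,0)+\kappa[-1,1]^2$, which contains zero whenever $\kappa\ge1$. Yet no multiplier makes the Lagrangian stationary there, and the objective is strictly monotone along the feasible curve. The multiplier rule based on the limiting subdifferential [15] rejects this point.

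Results that exclude spurious limits of stochastic subgradient methods use active manifolds or definability [1, 5, 13]. Bounded noise may fail to exclude them even for a semialgebraic function [12]. For arbitrary Lipschitz functions, the guarantees of [3, 20] concern convex combinations of nearby gradients, and so do not distinguish between Clarke stationary points.

We show that a method with averaging overcomes both difficulties. For arbitrary Lipschitz data, observed without bias and with bounded errors, the penalty function converges along the path and all accumulation points satisfy a limiting multiplier rule (Theorem 1). In the unconstrained case every accumulation point is stationary in the sense of Mordukhovich. We know of no earlier stochastic subgradient method with this guarantee. Feasibility of the accumulation points requires, as usual, a constraint qualification and a large enough penalty parameter. For semialgebraic data, and under a further restriction on the gains that depends on $n$, the accumulation points of bounded paths are local minimizers of the penalty function. No genericity or nondegeneracy is needed for this (Theorem 2).

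The components of the algorithm are known. The filter is that of [17], used on two time scales as in Gupal [9]. Sampling at a random point of a step comes from [3, 20], and the tracking of function values from [19]. With Gaussian excitation the filter becomes a form of stochastic gradient Hamiltonian Monte Carlo [2]. Noise injection with logarithmic cooling is classical in global optimization [8, 14]. Here the cooling is polynomial, and the method is local.

The proof does not use a limiting differential inclusion, since that would convexify the subdifferential. We show instead that the iteration almost preserves a Gibbs measure, however irregular the gradient is, and that its transition operator contracts wherever descent is possible. The closest idea known to us is the restricted Cheeger constant of Zhang, Liang and Charikar [21], who estimate it for functions uniformly close to smooth ones. Theorem 2 also uses the path argument of Holley and Stroock [10].

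Section 2 describes the algorithm. Section 3 analyses a Markov chain with constant parameters, section 4 collects bounds on the iterates, and section 5 contains the theorems.

We write $U_\delta(Y)$ for the closed $\delta$-neighborhood of a point or set $Y$, $\pi_Z$ for the projection on a closed convex set $Z$, and "wp1" for "with probability one". A vector $v$ is a *Fréchet subgradient* of $f$ at $x$ if $f(y)\ge f(x)+\langle v,y-x\rangle+o(|y-x|)$. The *limiting subdifferential* $\partial f(x)$ of a Lipschitz function consists of the limits of Fréchet subgradients at points tending to $x$. Its convex hull is the Clarke subdifferential.

## 2. The algorithm and the assumptions

Let $c=(g_1,\dots,g_{m_g},h_1,\dots,h_{m_h})$ and $m=m_g+m_h$; the case $m=0$ is allowed. Fix $\kappa>0$, put $\Lambda=[0,\kappa]^{m_g}\times[-\kappa,\kappa]^{m_h}$, and define the penalty function

$$
\Phi(x)=F(x)+\max_{\lambda\in\Lambda}\langle\lambda,c(x)\rangle
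=F(x)+\kappa\sum_i\max(0,g_i(x))+\kappa\sum_i|h_i(x)| .
$$

Let $\Lambda(x)$ be the set of maximizers, and let

$$
X^*=\{x:\ 0\in\partial\big(F+\langle\lambda,c\rangle\big)(x)\ \text{ for some }\lambda\in\Lambda(x)\}.
$$

At a feasible $x$, the inclusion $\lambda\in\Lambda(x)$ expresses the sign and complementarity conditions. Thus the feasible points of $X^*$ are the limiting Kuhn–Tucker points with multipliers bounded by $\kappa$. For $m=0$ we have $\Phi=F$ and $X^*=\{x:0\in\partial F(x)\}$.

A sample $\theta$ provides Borel measurable estimates $\xi(x,\theta)$ of $\nabla F(x)$, $J(x,\theta)$ of the Jacobian $c'(x)$, and $\eta(x,\theta)$ of $c(x)$. Fix any $s>0$ and any $x^1,z^1\in R^n$, $u^1\in R^m$. Given steps $\tau_k$ and gains $\rho_k$, put

$$
T_k=\tau_k/\rho_k,\qquad \sigma_k=\sqrt{\rho_k(2-\rho_k)} .
$$

The algorithm is

$$
y^k=x^k-t_k\tau_kz^k,\qquad \lambda^k=\pi_\Lambda(u^k/T_k),\tag{2.1}
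$$

$$
z^{k+1}=z^k+\rho_k\big(\xi^k+(J^k)^{\mathsf T}\lambda^k-z^k\big)+s\sigma_k\zeta^k,\tag{2.2}
$$

$$
u^{k+1}=u^k+\rho_k(\eta^k-u^k)-\tau_kJ^kz^k,\tag{2.3}
$$

$$
x^{k+1}=y^k-(1-t_k)\tau_kz^{k+1},\tag{2.4}
$$

where $\xi^k$, $J^k$, $\eta^k$ are evaluated at $(y^k,\theta_k)$. We assume the following.

**(H1)** $F$ and $c$ are Lipschitz continuous on $R^n$.

**(H2)** $E\eta(x,\theta)=c(x)$ for all $x$, while $E\xi(x,\theta)=\nabla F(x)$ and $EJ(x,\theta)=c'(x)$ for Lebesgue almost all $x$.

**(H3)** $\xi$, $J$ and $\eta-c$ are bounded.

**(H4)** The $\theta_k$ are copies of $\theta$, the $t_k$ are uniform on $[0,1]$, the $\zeta^k$ are standard normal in $R^n$, and all are independent.

**(H5)** For $2^j\le k<2^{j+1}$ we have $\tau_k=2^{-aj}$ and $\rho_k=2^{-bj}$, where $0<b<a\le1$ and $a+b/2>1$. If $m>0$, then also $3b>1+a$.

Any $2/3<b<a\le1$ satisfies (H5). Since (H2) ignores null sets, the gradient estimates need not be subgradients at points of nondifferentiability. Corollary 2 replaces (H1) and (H3) by local conditions.

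We use two elementary tools. First, let $f$ be Lipschitz and let $v$ be a Borel function equal to $\nabla f$ almost everywhere. By the theorems of Rademacher and Fubini,

$$
f(x+d)-f(x)=\int_0^1\langle v(x+td),d\rangle\,dt\quad\text{for almost all }(x,d).\tag{2.5}
$$

The second is the discrete Girsanov inequality.

**LEMMA 1.** *Let $W=(t_i,\theta_i,\zeta^i)_{i<l}$ be distributed as in* (H4). *Let $\beta^i\in R^n$ be a function of $t_i$, $\theta_i$ and the earlier triples, with $\sum_i|\beta^i|^2\le B$ for a constant $B$. Put $W'=(t_i,\theta_i,\zeta^i+\beta^i)_{i<l}$. Then for every Borel $f\ge0$,*

$$
(Ef(W'))^2\le e^B\,Ef(W)^2,\qquad (Ef(W))^2\le e^B\,Ef(W')^2 .
$$

*The same holds when the $t_i$ are fixed numbers.*

Proof. Let $Z=\exp\big(-\sum\langle\beta^i,\zeta^i\rangle-\frac12\sum|\beta^i|^2\big)$. Successive Gaussian integration gives $E\,Zf(W')=Ef(W)$ for every $f\ge0$, and also $EZ^2\le e^B$ and $EZ^{-1}\le e^B$. Apply the Cauchy–Schwarz inequality to $Z^{-1/2}\cdot Z^{1/2}f(W')$ and to $Z\cdot f(W')$. ∎

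## 3. Properties of an auxiliary Markov chain

Let $V:R^n\to R$ be $L$-Lipschitz. Let $G$ be Borel, with $|G(q,\theta)|\le L$ everywhere and $EG(q,\theta)=\nabla V(q)$ for almost all $q$. With $\sigma^2=\rho(2-\rho)$, consider the chain whose state $w=(q,p)$ moves to $(q^+,p^+)$ according to

$$
y=q+\rho tp,\qquad p^+=(1-\rho)p-\rho G(y,\theta)+\sigma\zeta,\qquad q^+=y+\rho(1-t)p^+ .\tag{3.1}
$$

Here $(t,\theta,\zeta)$ is distributed as in (H4). We denote the successive states by $w_i=(q_i,p_i)$ and the transition operator by $P$.

In this section $C$ denotes constants depending only on $n$ and $L$, and $C_R$ may depend on $R$ as well. We assume that $\rho>0$ is below a threshold depending only on $n$ and $L$.

Put $v=1+\sqrt\rho$. Let $\mu$ be the measure, possibly infinite, with density

$$
\mu(q,p)=\exp\big(-V(q)-|p|^2/(2v)\big),
$$

and let $\|\cdot\|$ be the norm of $L^2(\mu)$.

**LEMMA 2.** *One has $\mu P\le\exp(C\rho^{3/2})\,\mu$. Consequently $\|Pf\|^2\le\exp(C\rho^{3/2})\|f\|^2$.*

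Proof. Let $\varphi$ be the density of $\sigma\zeta$. Two translations of the position variable show that $\mu P$ has at $(q,p)$ the density

$$
E\int\mu(y-\rho tp_0,\,p_0)\,\varphi\big(\tilde p-(1-\rho)p_0\big)\,dp_0 ,
$$

where $y=q-\rho(1-t)p$, $\tilde p=p+\rho G(y,\theta)$, and $E$ refers to $(t,\theta)$.

Let $v'=(1-\rho)^2v+\sigma^2=v-\sigma^2\sqrt\rho$. Then $1\le v'\le v\le2$ and $\rho^{3/2}\le v-v'\le2\rho^{3/2}$. Completing the square,

$$
e^{-|p_0|^2/(2v)}\varphi\big(\tilde p-(1-\rho)p_0\big)=(v/v')^{n/2}e^{-|\tilde p|^2/(2v')}\psi(p_0),
$$

where $\psi$ is the normal density with mean $(1-\rho)v\tilde p/v'$ and covariance $\sigma^2(v/v')I$. This mean is within $C\rho(1+|p|)$ of $p$, and the covariance is at most $4\rho I$. Since $V(y-\rho tp_0)\ge V(q-\rho p)-L\rho|p_0-p|$, we obtain

$$
\int e^{-V(y-\rho tp_0)}\psi(p_0)\,dp_0\le\exp\big(-V(q-\rho p)+C\rho^{3/2}(1+|p|)\big).
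$$

Moreover,

$$
\frac{|p|^2}{2v}-\frac{|\tilde p|^2}{2v'}\le-\tfrac18\rho^{3/2}|p|^2-\rho\langle p,G(y,\theta)\rangle+L\rho^{3/2}|p| .
$$

The ratio of the densities of $\mu P$ and $\mu$ is therefore at most

$$
\exp\big(C\rho^{3/2}(1+|p|)-\tfrac18\rho^{3/2}|p|^2\big)\,Ee^{\Delta},\qquad
\Delta=V(q)-V(q-\rho p)-\rho\langle p,G(y,\theta)\rangle .
$$

By (2.5), $E\Delta=0$ for almost all $(q,p)$. Also $|\Delta|\le2L\rho|p|$, so Hoeffding's lemma gives $Ee^\Delta\le\exp(2L^2\rho^2|p|^2)$. For small $\rho$ the total exponent is at most

$$
\rho^{3/2}\big(C+C|p|-|p|^2/16\big)\le C\rho^{3/2}.
$$

The second assertion follows from $(Pf)^2\le P(f^2)$. ∎

Let $N=\lceil1/\rho\rceil$ and $K=P^N$. By Lemma 2, $\mu K\le e^{C_0\sqrt\rho}\mu$ for some $C_0=C_0(n,L)$.

We compare $K$ with the *free chain*, obtained by setting $G=0$. Given $\mathbf t=(t_0,\dots,t_{N-1})$, the state of the free chain after $N$ steps from $w=(q,p)$ is Gaussian with mean

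$$
A_{\mathbf t}w=\big(q+\alpha_{\mathbf t}p,\ (1-\rho)^Np\big),\qquad 0\le\alpha_{\mathbf t}\le1,\quad \tfrac14\le(1-\rho)^N\le\tfrac12 .
$$

The coefficients of $\zeta^i$ in $(q_N,p_N)$ are $\sigma\big[(1-e^{-r},e^{-r})+O(\rho)\big]$ with $r=(N-i)\rho$. Hence, as $\rho\to0$, the covariance of each coordinate pair tends, uniformly in $\mathbf t$, to twice the Gram matrix of $1-e^{-r}$ and $e^{-r}$ in $L^2[0,1]$. This matrix is nonsingular. The conditional density of the free chain is thus at most $C$ everywhere and at least $1/C_R$ on $U_R(A_{\mathbf t}w)$.

The chain (3.1) arises from the free chain by the shifts $\beta^i=-\rho G/\sigma$, and $\sum_{i<N}|\beta^i|^2\le2L^2$. Lemma 1 yields, for Borel $f\ge0$,

$$
(Kf(w))^2\le C\int f(w')^2\,dw' .\tag{3.2}
$$

It also yields, for each Borel set $S\subset U_R(A_{\mathbf t}w)$ of volume at least $1/2$,

$$
\Pr\{w_N\in S\mid w_0=w,\ \mathbf t\}\ge1/C_R .\tag{3.3}
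$$

Fix a Borel $f\ge0$ with $\|f\|<\infty$. Put $\mathrm{Var}(w)=K(f^2)(w)-(Kf(w))^2$ and $\mathcal E=\int\mathrm{Var}\,d\mu$. Then

$$
\mathcal E\le e^{C_0\sqrt\rho}\|f\|^2-\|Kf\|^2 .\tag{3.4}
$$

For $i\in\mathbb Z^n$ let $\mu_i=e^{-V(i)}$, and let $f_i$ be a median of $f$, with respect to volume, on the cube $Q_i=(i,0)+[0,1)^{2n}$.

**LEMMA 3.** *For every $R\ge1$,*

$$
\sum_i\mu_if_i^2\le C\|f\|^2,\qquad \sum_{|i-i'|\le R}\mu_i(f_i-f_{i'})^2\le C_R\,\mathcal E,\tag{3.5}
$$

$$
\|Kf\|^2\le\tfrac14\|f\|^2+C\mathcal E+C\sum_i\mu_if_i^2 .\tag{3.6}
$$

Proof. A median $f_Q$ of $f$ on a unit cube $Q$ satisfies $f_Q^2\le2\int_Qf^2$. Since the density of $\mu$ is at least $\mu_i/C$ on $Q_i$, the first inequality follows.

On at least half of $Q$ we have $|f-Kf(w)|\ge|f_Q-Kf(w)|$. If $Q\subset U_R(A_{\mathbf t}w)$, then (3.3) gives

$$
(Kf(w)-f_Q)^2\le C_R\,E\big[(f(w_N)-Kf(w))^2\mid w_0=w,\ \mathbf t\big].\tag{3.7}
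$$

The average of the conditional expectation over $\mathbf t$ is $\mathrm{Var}(w)$.

*Large velocities.* Taking $Q=A_{\mathbf t}w+[0,1)^{2n}$, we get

$$
(Kf(w))^2\le C\,\mathrm{Var}(w)+4E\int_{[0,1)^{2n}}f(A_{\mathbf t}w+d)^2\,dd .
$$

For large $|p|$,

$$
\frac{\mu(w)}{\mu(A_{\mathbf t}w+d)}\le\exp\Big(L(|p|+\sqrt n)-\tfrac14\big[|p|^2-(|p|/2+\sqrt n)^2\big]\Big).
$$

Choose $R_1=R_1(n,L)\ge1$ so that this is at most $4^{-n-2}$ for $|p|>R_1$. As $\det A_{\mathbf t}\ge4^{-n}$, a change of variables gives

$$
\int_{|p|>R_1}(Kf)^2d\mu\le C\mathcal E+\tfrac14\|f\|^2 .
$$

*Bounded velocities.* Let $S_i=(i+[0,1)^n)\times\{|p|\le R_1\}$. Then $\mu_i/C\le\mu(S_i)\le C\mu_i$. For $w\in S_i$ and $|i-i'|\le R$, the cube $Q_{i'}$ lies within distance $R+C$ of $A_{\mathbf t}w$. By (3.7),

$$
(Kf(w)-f_{i'})^2\le C_R\mathrm{Var}(w).
$$

Taking $i'=i$ and $R=1$, integrating over $S_i$ and summing, we obtain (3.6). Using both $i$ and $i'$ gives $(f_i-f_{i'})^2\le C_R\mathrm{Var}(w)$ on $S_i$. Integration and summation prove the second inequality in (3.5). ∎

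We say that a Borel set $D\subset R^n$ has *escape rate* $\gamma\in[0,1]$ if

$$
\|Kf\|^2\le\exp(C_0\sqrt\rho-\gamma)\|f\|^2
$$

for every $f\ge0$ vanishing outside $D\times R^n$. The whole space has escape rate $0$.

**LEMMA 4.** (a) *For each $\varepsilon>0$ there exist $R\ge1$ and $\gamma>0$, depending only on $n$, $L$, $\varepsilon$, with the following property. If $\min_{U_R(q)}V\le V(q)-\varepsilon R$ for all $q\in D$, then $D$ has escape rate $\gamma$.*

(b) *Let $R\ge1$ and $C_1\ge0$. Suppose that each $q\in D$ lies in a connected subset of $\{q':|q'|\le R,\ V(q')\le V(q)+C_1\}$ containing a point at distance greater than $\sqrt n$ from $D$. Then $D$ has escape rate $R^{-2n}/C_2$, where $C_2$ depends only on $n$, $L$, $C_1$.*

Proof. Let $f\ge0$ vanish outside $D\times R^n$. It suffices to prove

$$
\|Kf\|^2\le\tfrac12\|f\|^2+\Gamma\mathcal E\tag{3.8}
$$

for a suitable $\Gamma$, because (3.4) then gives the escape rate $1/(2+2\Gamma)$. Note that $f_i=0$ unless $i+[0,1)^n$ meets $D$.

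(a) If $f_i\ne0$, there is $i'$ with $|i-i'|\le R+2\sqrt n$ and $\mu_i\le Ce^{-\varepsilon R}\mu_{i'}$. Each $i'$ is used at most $CR^n$ times. From $f_i^2\le2(f_i-f_{i'})^2+2f_{i'}^2$ and (3.5),

$$
\sum_i\mu_if_i^2\le C_R\mathcal E+CR^ne^{-\varepsilon R}\|f\|^2 .
$$

For large $R$, inequality (3.6) now implies (3.8).

(b) Here the constants may depend on $C_1$. Let $f_i\neq0$, and take the connected set associated with a point of $D\cap(i+[0,1)^n)$. The lattice cubes meeting it form a connected graph, two cubes being adjacent when their closures intersect. Hence there is a simple path $i=i_0,\dots,i_l$ with $l\le CR^n$, $f_{i_l}=0$ and $\mu_i\le C\mu_{i_r}$ for all $r$. By the Cauchy–Schwarz inequality and (3.5),

$$
\mu_if_i^2\le Cl\sum_{r<l}\mu_{i_r}(f_{i_r}-f_{i_{r+1}})^2\le CR^n\mathcal E .
$$

There are at most $CR^n$ such indices $i$. Thus (3.6) gives (3.8) with $\Gamma=CR^{2n}$. ∎

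**LEMMA 5.** *Let $D$ have escape rate $\gamma$. Let $M\ge1$, $l\ge N$, $H\in R$, and let $w_0$ be arbitrary. Denote by $\mathsf p$ the probability that*

$$
q_i\in D\ \text{ and }\ |p_i|\le M\quad(0\le i\le l),\qquad V(q_l)\ge V(q_0)+H .
$$

*Then*

$$
2\log\mathsf p\le CM^2+n\log l+l\rho\,(C\sqrt\rho-\gamma/2)-H .
$$

Proof. On this event $w_N$ and $w_l$ belong, respectively, to

$$
S=\{|q-q_0|\le2M,\ |p|\le M\},\qquad S'=\{|q-q_0|\le lM,\ V(q)\ge V(q_0)+H\}.
$$

Let $d=\lfloor l/N\rfloor$ and let $\chi$ denote multiplication by the indicator of $D\times R^n$. By the Markov property, $\mathsf p\le Kf(w_0)$ for

$$
f=1_S\,(K\chi)^{d-1}P^{\,l-dN}1_{S'} .
$$

On $S$ the density of $\mu$ is at least $\exp(-V(q_0)-CM^2)$. Hence (3.2) gives $\mathsf p^2\le\exp(V(q_0)+CM^2)\|f\|^2$. Lemma 2 and the definition of the escape rate give

$$
\|f\|^2\le\exp\big(Cd\sqrt\rho-(d-1)\gamma\big)\mu(S'),\qquad \mu(S')\le C(lM)^ne^{-V(q_0)-H}.
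$$

It remains to use $l\rho/2-1\le d\le l\rho$. ∎

## 4. Some properties of the sequences $\{x^k\}$, $\{z^k\}$ and $\{u^k\}$

Put $I_j=\{2^j,\dots,2^{j+1}\}$. When $j$ is fixed, $\tau$, $\rho$, $\sigma$, $T$ denote the parameters used for $2^j\le k<2^{j+1}$. All four tend to zero geometrically in $j$. From now on $C$ may depend on the problem and the algorithm, but not on $j$ or the path.

**LEMMA 6.** *Assume* (H1)–(H5). *Then* wp1, *for all sufficiently large $j$ and all $k\le l$ in $I_j$,*

$$
|z^k|\le sj,\tag{4.1}
$$

$$
|x^l-x^k|\le C(l-k)\tau+Cj(\sqrt T+\sqrt\rho)\quad\text{if }(l-k)\tau\le1,\tag{4.2}
$$

$$
|u^k-c(y^k)|\le j^2\sqrt\rho\quad\text{if }k<2^{j+1}.\tag{4.3}
$$

Proof. The vectors $d^k=\xi^k+(J^k)^{\mathsf T}\lambda^k$ are bounded. By (2.2) and the identity $(1-\rho_k)^2+\sigma_k^2=1$, the vector $z^k$ is the sum of a convex combination of $z^1,d^1,\dots,d^{k-1}$ and a centered Gaussian vector with covariance at most $s^2I$. Gaussian tail bounds and the Borel–Cantelli lemma give (4.1), and also

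$$
\Big|\sum_{i=k}^{l-1}\zeta^i\Big|\le j\sqrt{l-k}
$$

for all large $j$ and $k\le l$ in $I_j$. In particular $|z^{i+1}-z^i|\le Cj\sqrt\rho$ within $I_j$. Summing the identities

$$
x^{i+1}-x^i=-\tau z^i-\tau(1-t_i)(z^{i+1}-z^i),\qquad
\tau z^i=\tau d^i+T(s\sigma\zeta^i+z^i-z^{i+1})
$$

proves (4.2).

For $e^k=u^k-c(x^k)$ we have $e^{k+1}=(1-\rho)e^k+\Delta_1^k+\Delta_2^k$, where

$$
\begin{aligned}
\Delta_1^k&=\rho(\eta^k-c(y^k))+c(x^k)-c(x^k-\tau z^k)-\tau J^kz^k,\\
\Delta_2^k&=\rho(c(y^k)-c(x^k))+c(x^k-\tau z^k)-c(x^{k+1}).
\end{aligned}
$$

Condition on all the $t_i$. Each $z^{i+1}$ has a density given the variables preceding $\zeta^i$, and $y^{i+1}-y^i$ is wp1 a nonzero multiple of $z^{i+1}$. Hence $(y^{k-1},z^k)$ has a density for $k\ge3$, and so does $(x^k,z^k)$. By (H2) and (2.5), the $\Delta_1^k$ with $k\ge 3$ are martingale differences.

When $|z^k|\le sj$ we have $|\Delta_1^k|\le C\rho$, because $jT$ is bounded. Apply Azuma's inequality to the differences $\Delta_1^i1_{\{|z^i|\le sj\}}$ with weights $(1-\rho)^{k-1-i}$, $2^j\le i<k$. The norm of their sum exceeds $j\sqrt\rho$ with probability at most $Ce^{-j^2/C}$. Furthermore, $|\Delta_2^k|\le Cj\tau\sqrt\rho\le\rho^{3/2}$ for large $j$. Thus wp1, for large $j$ and $k\in I_j$,

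$$
|e^k|\le(1-\rho)^{k-2^j}|e^{2^j}|+2j\sqrt\rho .
$$

Since $(1-\rho)^{2^j}\le\exp(-2^{(1-b)j})$, the sequence $\{e^{2^j}\}$ is bounded. A second use of the same inequality gives $|e^k|\le Cj\sqrt\rho$ for large $j$. Together with $|y^k-x^k|\le sj\tau$, this proves (4.3). ∎

## 5. Convergence analysis

For $T>0$ define

$$
\phi_T(u)=\max_{\lambda\in\Lambda}\big[\langle\lambda,u\rangle-\tfrac T2|\lambda|^2\big],\qquad
\Phi_T=F+\phi_T\circ c,\qquad \lambda_T(x)=\pi_\Lambda(c(x)/T).
$$

The function $\phi_T$ is continuously differentiable, with $\nabla\phi_T(c(x))=\lambda_T(x)$. Also $0\le\Phi-\Phi_T\le CT$. Put

$$
\omega_j=\sqrt\rho+j^4\rho/T^2,
$$

omitting the second term if $m=0$. By (H5), and since $2^j\tau\ge1$,

$$
\sum_j\big(j^2T+2^j\tau\,\omega_j\big)<\infty,\qquad \omega_j\to0 .\tag{5.1}
$$

On $I_j$ we use the variables $q=x/(sT)$, $p=-z/s$ and the functions

$$
V(q)=\frac{\Phi_T(x)}{s^2T},\qquad G(q,\theta)=\frac1s\big(\xi(x,\theta)+J(x,\theta)^{\mathsf T}\lambda_T(x)\big).
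$$

They satisfy the assumptions of section 3 with $L$ independent of $j$. We say that $Y\subset R^n$ has *escape rates* $\gamma_j$ if, for all large $j$, the set $Y/(sT)$ has escape rate $\gamma_j$ for this chain.

**LEMMA 7.** *Assume* (H1)–(H5), *and let $Y$ have escape rates $\gamma_j$. Then* wp1, *for all sufficiently large $j$ and all $k<l$ in $I_j$ such that $x^k,\dots,x^l\in Y$,*

$$
\Phi(x^l)-\Phi(x^k)\le Cj^2T+(l-k)\tau\,\big(C\omega_j-\tfrac12s^2\gamma_j\big).\tag{5.2}
$$

Proof. If $l-k<N$, then $(l-k)\tau\le2T$, and (5.2) follows from (4.1) and Lipschitz continuity.

Let $l-k\ge N$, and condition on the past before iteration $k$. In the new variables, (2.1), (2.2) and (2.4) become (3.1) with the Gaussian input $-\zeta^i$ shifted by

$$
\beta^i=\frac{\rho}{s\sigma}(J^i)^{\mathsf T}\big(\lambda_T(y^i)-\lambda^i\big).
$$

This vector is determined before $\zeta^i$ is drawn. It vanishes if $m=0$, and (4.3) implies $|\beta^i|^2\le C\rho\,\omega_j$. Replace $\beta^i$ by zero whenever this bound fails. The chain driven by the truncated shifts coincides with the algorithm on the event that (4.3) holds throughout $I_j$.

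Let $\mathsf p$ be the probability that (4.1) and (4.3) hold throughout $I_j$, that $x^k,\dots,x^l\in Y$, and that $V$ increases by at least $H$ between $k$ and $l$. Lemma 1 with $B=C(l-k)\rho\,\omega_j$, followed by Lemma 5 with $M=j$, gives

$$
4\log\mathsf p\le Cj^2+(l-k)\rho\,(C\omega_j-\gamma_j/2)-H .
$$

Choose $H$ so that the right side equals $-4j^2$. There are at most $4^{j+1}$ pairs $(k,l)$. By the Borel–Cantelli lemma, wp1 only finitely many of these events occur. Lemma 6 removes the conditions (4.1) and (4.3). Multiplying by $s^2T$ and using $|\Phi-\Phi_T|\le CT$, we obtain (5.2). ∎

**LEMMA 8.** *Assume* (H1) *and let $x'\notin X^*$. There is $\varepsilon>0$ such that for all $x\in U_{2\varepsilon}(x')$ and all $r,T\in(0,\varepsilon]$,*

$$
\min_{U_r(x)}\Phi_T\le\Phi_T(x)-\varepsilon r/2 .\tag{5.3}
$$

Proof. We claim that, for some $\varepsilon>0$, no $\Phi_T$ with $T\le\varepsilon$ has a Fréchet subgradient of norm at most $\varepsilon$ in $U_{3\varepsilon}(x')$.

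Otherwise there are $x_i\to x'$, $T_i\to0$ and Fréchet subgradients $v_i\to0$ of $\Phi_{T_i}$ at $x_i$. Let $\lambda_i=\lambda_{T_i}(x_i)$. Since $\phi_{T_i}$ is differentiable and $c$ is Lipschitz, $v_i$ is a Fréchet subgradient of $F+\langle\lambda_i,c\rangle$ at $x_i$. Pass to a subsequence with $\lambda_i\to\lambda$. The inequality

$$
\langle\lambda_i,c(x_i)\rangle\ge\max_{\lambda'\in\Lambda}\langle\lambda',c(x_i)\rangle-CT_i
$$

shows that $\lambda\in\Lambda(x')$.

Put $f=F+\langle\lambda,c\rangle$. As $c$ is Lipschitz, there are positive $\varepsilon_i\to0$ and $r_i\to0$ such that $f(y)\ge f(x_i)-\varepsilon_i|y-x_i|$ on $U_{r_i}(x_i)$. Any minimizer of $f(y)+2\varepsilon_i|y-x_i|^2/r_i$ on this ball lies within $r_i/2$ of $x_i$. There $f$ has a Fréchet subgradient of norm at most $2\varepsilon_i$. Hence $0\in\partial f(x')$, contrary to $x'\notin X^*$. The claim is proved.

By the claim, $\Phi_T(y)+\varepsilon|y-x|^2/(2r)$ cannot attain its minimum over $U_r(x)$ at an interior point. Comparing a minimizer on the boundary with $x$ gives (5.3). ∎

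We can now prove the main result.

**THEOREM 1.** *Assume* (H1)–(H5). *For any $s>0$ and $\kappa>0$,* wp1:

1° *the sequence $\{\Phi(x^k)\}$ converges to a limit in $[-\infty,\infty)$;*

2° *every accumulation point of $\{x^k\}$ belongs to $X^*$.*

*In particular, for an unconstrained problem every accumulation point $x$ satisfies $0\in\partial F(x)$, with the limiting subdifferential.*

Proof. Apply Lemma 7 with $Y=R^n$ and $\gamma_j=0$. For large $j_0$ and all $l\ge k\ge2^{j_0}$,

$$
\Phi(x^l)\le\Phi(x^k)+C\sum_{j\ge j_0}\big(j^2T+2^j\tau\,\omega_j\big).
$$

By (5.1), the upper limit of $\Phi(x^k)$ is less than $+\infty$ and does not exceed the lower limit. This proves 1°.

The complement of $X^*$ is covered by countably many open balls $\{x:|x-x'|<\varepsilon\}$, with $x'$ and $\varepsilon$ as in Lemma 8. It suffices to show that wp1 a given ball contains no accumulation point.

Let $Y=U_{2\varepsilon}(x')$, and take $R$ and $\gamma$ from Lemma 4(a) for the slope $\varepsilon/(2s)$. For large $j$, inequality (5.3) with $r=sTR$ is the hypothesis of that lemma. So $Y$ has the constant escape rates $\gamma_j=\gamma>0$. Fix $\delta\in(0,1/2]$ with $2C\delta\le\varepsilon/2$, where $C$ is the constant in (4.2).

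Suppose that the ball contains an accumulation point. Then the limit in 1° is finite, and $x^k$ lies in the ball for infinitely many $k$. For such $k\in I_j$ choose $k'\le k\le l'$ in $I_j$ with $l'-k'=\lceil\delta/\tau\rceil$. By (4.2), $x^{k'},\dots,x^{l'}\in Y$ when $j$ is large. Lemma 7 gives

$$
\Phi(x^{l'})-\Phi(x^{k'})\le-\tfrac12s^2\gamma\delta+o(1),
$$

which contradicts convergence to a finite limit. ∎

**COROLLARY 1.** *Assume in addition that $\Phi$ has bounded sublevel sets. Suppose that for some $\nu>0$, every infeasible $x$ and every $\lambda\in\Lambda(x)/\kappa$,*

$$
\operatorname{dist}\big(0,\partial\langle\lambda,c\rangle(x)\big)\ge\nu,
$$

*and that $\kappa\nu$ exceeds the Lipschitz constant of $F$. Then* wp1 *the sequence $\{x^k\}$ is bounded, $\{F(x^k)\}$ converges, and all accumulation points are feasible limiting Kuhn–Tucker points of* (1.1).

Proof. Boundedness follows from 1°. For Lipschitz functions, $\partial(f_1+f_2)\subset\partial f_1+\partial f_2$ [15]. Hence $X^*$ contains no infeasible point, and $\Phi(x^k)-F(x^k)\to0$. ∎

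When $T_k$ decreases slowly, the weaker escape rates of Lemma 4(b) also take effect. Below, *definable* means definable in an o-minimal structure [7]; semialgebraic functions are an example. We use two facts: definability is preserved by first-order formulas, and a definable set has finitely many connected components.

**THEOREM 2.** *Assume* (H1)–(H5) *and*

$$
4n(a-b)<\min(b,1-b).\tag{5.4}
$$

*For almost every path on which $\{x^k\}$ is bounded:*

1° *some accumulation point lies in the closure of the set of local minimizers of $\Phi$;*

2° *if the points of $X^*$ are isolated, then $\{x^k\}$ converges to a local minimizer of $\Phi$;*

3° *if $\Phi$ is definable, then every accumulation point is a local minimizer of $\Phi$, and every feasible one is a local solution of* (1.1).

For instance, $b=3/4$ and $a=3/4+1/(20n)$ satisfy both (H5) and (5.4).

Proof. Consider the countable family of finite unions of closed balls with rational centers and radii. Call a member $Y$ *draining* if there are $\delta>0$ and a ball $B$ with this property: each $x\in Y$ lies in a connected subset of $B\cap\{\Phi\le\Phi(x)\}$ containing a point at distance at least $\delta$ from $Y$.

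*Part 1: wp1 the iterates do not eventually remain in any draining set.* Since $|\Phi-\Phi_T|\le CT$, Lemma 4(b) applies with $C_1$ fixed and $R$ of order $1/T$. Hence $Y$ has escape rates $\gamma_j=T^{2n}/C_Y$, with $C_Y$ independent of $j$. As $T=2^{-(a-b)j}$, condition (5.4) implies

$$
\omega_j=o(T^{2n}),\qquad 2^j\tau T^{2n}\to\infty .
$$

If the iterates remained in $Y$, then (5.2) would give $\Phi(x^{2^{j+1}})-\Phi(x^{2^j})\to-\infty$. This is impossible because $Y$ is compact.

Fix a bounded path satisfying Part 1, Lemma 6 and Theorem 1. Its set $A$ of accumulation points is compact. It is connected because $x^{k+1}-x^k\to0$. The function $\Phi$ has a constant value $\Phi^*$ on $A$, and no draining set contains $A$ in its interior.

*Part 2: a topological observation.* Given $Y$, $\delta>0$ and $x\in Y$, let

$$
Z=U_\delta(Y)\cap\{\Phi\le\Phi(x)\},
$$

and let $Z_0$ consist of the points of $Z$ at distance $\delta$ from $Y$. Suppose that the component of $x$ in $Z$ misses $Z_0$. Since $Z$ is compact, it has a relatively open and closed subset $Z_1$ containing $x$ and missing $Z_0$. A minimizer of $\Phi$ on $Z_1$ is a local minimizer in $R^n$, because nearby points with smaller values would belong to $Z_1$. If $\Phi$ is definable, we may take $Z_1$ to be the component itself.

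*Part 3: assertions 1° and 2°.* If 1° fails, choose $Y$ with $A$ in its interior and $\delta>0$ so that $U_\delta(Y)$ contains no local minimizer. By Part 2, $Y$ is draining, a contradiction.

Letting $T\to0$ in (5.3) shows that all local minimizers of $\Phi$ belong to $X^*$. If the points of $X^*$ are isolated, then $A$ is a single point, and 1° forces it to be a local minimizer.

*Part 4: assertion 3°.* Each local minimum value of $\Phi$ is its minimum over some rational ball. These values form a countable definable set, which is therefore finite.

Let $B$ be a closed ball with $A$ in its interior, and let $S$ be the component of $B\cap\{\Phi\le\Phi^*\}$ containing $A$. There are finitely many components, so $A$ has a neighborhood $O\subset B$ with $O\cap\{\Phi\le\Phi^*\}\subset S$.

Suppose that a point of $A$ is not a local minimizer. Then $S$ contains a point $x''$ with $\Phi(x'')<\Phi^*$. Choose $Y$ with $A$ in its interior and $\delta>0$ so that $U_\delta(Y)\subset O\setminus\{x''\}$ and every local minimizer in $U_\delta(Y)$ has value $\Phi^*$.

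Let $x\in Y$. By Part 2, its component in $Z$ either meets $Z_0$ or contains a local minimizer $y$. In the second case $\Phi(y)=\Phi^*\le\Phi(x)$ and $y\in S$. The union of this component with $S$ then joins $x$ to $x''$ within $B\cap\{\Phi\le\Phi(x)\}$. Thus $Y$ is draining, a contradiction.

Finally, $\Phi=F$ on the feasible set, so a feasible local minimizer of $\Phi$ is a local solution of (1.1). ∎

**COROLLARY 2.** *Replace* (H1) *by local Lipschitz continuity, and require* (H3) *only for $x$ in each bounded set. Then the conclusions of Theorems 1 and 2, under their remaining assumptions, hold for almost every path on which $\{y^k\}$ is bounded.*

Proof. For an integer $r\geq 2$, let $\Pi$ be the radial map that fixes $U_r(0)$ and sends the radius $r+d$ to $r+d/(1+d)$ for $d\geq0$. It is a semialgebraic Lipschitz $C^1$ diffeomorphism onto a bounded open ball. The functions $F\circ\Pi$ and $c\circ\Pi$, with the estimates

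$$
\Pi'(x)^{\mathsf T}\xi(\Pi x,\theta),\qquad J(\Pi x,\theta)\Pi'(x),\qquad \eta(\Pi x,\theta),
$$

satisfy (H1)–(H3). On paths with $\sup_k|y^k|\le r-1$ the runs for the two problems coincide, and $x^k-y^k\to0$ by (4.1). The two problems agree near every accumulation point. Take the union over $r$. ∎

## 6. Conclusions

With Gaussian excitation and a random sampling point, gradient averaging reaches a limiting multiplier rule for arbitrary Lipschitz data observed as in (H2)–(H4). The argument rests on inequality (5.2). Its error terms are summable, which makes a Sard-type condition unnecessary. Its negative term is present wherever nearby points have sufficiently smaller values, whether or not zero is a convex combination of nearby gradients.

Several restrictions remain. The observation errors are bounded, and feasibility depends on the choice of $\kappa$. Convergence to a single point has been shown only when stationary points are isolated. The results are asymptotic, and the escape rates obtained are very small in high dimension. Some such dependence is to be expected from the lower bound of Kornowski and Shamir [11] for approaching nearly stationary points of Lipschitz functions. Finally, we require $\tau_k/\rho_k\to0$, which [17] showed to be unnecessary for smooth problems. We do not know whether Theorem 1 has a counterpart with a constant ratio of the gains.
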